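# The Limit Sets of Dennis, El-Alem, and Maciel's Class of Trust-Region Algorithms on Analytic Problems

Claude

*Autonomous unpublished manuscript*

El-Alem proved that the algorithms of Dennis, El-Alem, and Maciel approach feasibility along the whole sequence of iterates and stationarity along a subsequence. We determine how far this can be improved toward convergence of the iterates. The problem is assumed analytic, the constraint gradients independent, the reduced model Hessians uniformly positive definite, and the iterates confined to a compact set.

A compact set with more than one point is the limit set of some algorithm in the class if and only if it is connected and consists of first-order points at which the feasible manifold is curved and the reduced Hessian of the Lagrangian has a positive eigenvalue. If the subproblems are solved exactly, the penalty parameter is bounded, and the problem is Morse–Bott, the same characterization holds with two positive eigenvalues in place of one.

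KEY WORDS: Equality constraints, trust-region, limit set, Łojasiewicz inequality, penalty parameter

## 1 INTRODUCTION

Trust-region methods are a standard way to globalize successive quadratic programming (SQP) for the problem

$$\text{(EQ)}\qquad \text{minimize } f(x)\quad\text{subject to } C(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$, and $m<n$. Dennis, El-Alem, and Maciel (1997)[6] analyzed a broad class of such methods, the DEM class. Its merit function is the augmented Lagrangian, and it admits any bounded sequence of multiplier estimates. El-Alem (1997)[7] showed that the constraint violation tends to zero and that the reduced gradient tends to zero along a subsequence, whether or not the penalty parameter is bounded.

On analytic problems one expects the iterates themselves to converge. Absil, Mahony, and Andrews (2005)[1] proved this for unconstrained line-search and trust-region methods, under conditions on the steps, using the inequality of Łojasiewicz (1965)[8]. Attouch, Bolte, and Svaiter (2013)[2] gave an abstract form of the argument. For SQP methods based on nonsmooth penalties, see Bolte and Pauwels (2016)[4] and Wang and Petra (2023)[11].

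We show that this expectation fails for the DEM class, even with uniformly positive definite model Hessians. It fails with a quadratic objective, one quadratic constraint, zero multiplier estimates, and a constant penalty parameter (Example 4.9). We then find all limit sets of nonconvergent bounded runs, for every regular analytic problem (Theorem 4.12). On Morse–Bott problems we also find which of them remain possible with exact subproblem solutions and a bounded penalty parameter (Theorem 4.13). We know of no earlier characterization of this kind for an SQP method.

Our convergence proofs end with the length estimate of [1, 2], but first need substitutes for the merit function. Our constructions prescribe the iterates and fit the remaining data to them. This idea is used in the quasi-Newton counterexamples of Dai (2013)[5] and Mascarenhas (2014)[9]. There the problem is fitted to the method. Here the problem is given, and we select the member of the class.

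Section 2 recalls the class, Section 3 gives the assumptions on the problem, Section 4 proves the results, and Section 5 comments on them.

All norms are Euclidean, and a subscript $k$ denotes evaluation at the $k$th iterate. The letters $c$ and $K$ denote positive constants, independent of $k$, that may change from line to line. We write $A=\nabla C$ and let $P(x)$ be the orthogonal projector onto the null space of $A(x)^T$. Finally,

$$\theta_k=\|C_k\|,\qquad \hat\lambda=-(A^TA)^{-1}A^T\nabla f,\qquad g=P\nabla f=\nabla f+A\hat\lambda .$$

## 2 THE DEM CLASS OF ALGORITHMS

### 2.1 Description of the class

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$ and $q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\frac12s^TH_ks$. Fix $\sigma_1,\eta_1,\alpha\in(0,1)$, $\beta_0>0$, and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$.

A trial consists of a multiplier $\lambda_{k+1}$ and a step $s_k=s_k^n+s_k^t$ with $\|s_k^n\|\le\sigma_1\delta_k$, $A_k^Ts_k^t=0$, and $\|s_k\|\le\delta_k$. Put

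$$r_k=C_k+A_k^Ts_k,\qquad V_k=\theta_k^2-\|r_k\|^2,\qquad D_k=q_k(s_k)-q_k(0)+(\lambda_{k+1}-\lambda_k)^Tr_k .$$

Starting from $\rho_{-1}=1$, the penalty parameter is

$$\rho_k=\begin{cases}\rho_{k-1}&\text{if } D_k\le\frac12\rho_{k-1}V_k,\\ 2D_k/V_k+\beta_0&\text{otherwise.}\end{cases}\tag{1}$$

With $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$, define

$$Pred_k=\rho_kV_k-D_k\ge\tfrac12\rho_kV_k,\qquad Ared_k=\Phi(x_k,\lambda_k;\rho_k)-\Phi(x_k+s_k,\lambda_{k+1};\rho_k).$$

If $Ared_k\ge\eta_1Pred_k$, then $x_{k+1}=x_k+s_k$ and the next radius lies in $[\max\{\delta_k,\delta_{\min}\},\delta_{\max}]$. Otherwise the radius becomes $\alpha\|s_k\|$ and a new trial is made, again from $\rho_{k-1}$. In the analysis, the index $k$ refers to the accepted trial. The stopping tolerance is zero.

### 2.2 Algorithmic assumptions

Assumptions (A1)–(A8) of [7] consist of the merit function and penalty rule above and the following requirements.

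- The component $s_k^n$ attains a fixed fraction of the Cauchy decrease of $\|C_k+A_k^Ts\|^2$, and $\|s_k^n\|\le K\theta_k$.
- The component $s_k^t$ attains a fixed fraction of the Cauchy decrease of $q_k(s_k^n+\cdot)$ on the null space of $A_k^T$. The basis used has singular values bounded above and away from zero.
- The sequences $\{\lambda_k\}$ and $\{H_k\}$ are bounded.

Steps of this kind can be long in directions where the model is flat, even without constraints. To exclude that source of nonconvergence we always assume:

**(A9)** $d^TH_kd\ge c\|d\|^2$ whenever $A_k^Td=0$.

The next assumption is used only where stated.

**(A10)** There is $\bar K$ such that $r_k=0$ whenever $\delta_k\ge\bar K\theta_k$. Moreover, $\nabla q_k(s_k)^Ts_k^t\le0$.

It holds when both subproblems of the Byrd–Omojokun method [10] are solved exactly.

## 3 PROBLEM ASSUMPTIONS

Let $\Omega$ be an open convex set containing the iterates and trial points. We use the assumptions of [7], with analyticity in place of twice continuous differentiability.

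**(P1)** $f$ and $C$ are real analytic on $\Omega$.

**(P2)** $A(x)$ has rank $m$ on $\Omega$.

**(P3)** $f$, $C$, their first and second derivatives, and $(A^TA)^{-1}$ are bounded on $\Omega$.

A *run* is an infinite sequence of iterates that is generated under (A1)–(A9) and lies in a compact subset of $\Omega$. Its *limit set* is the set of its accumulation points.

Let $Z=\{x\in\Omega: C(x)=0,\ g(x)=0\}$ be the set of first-order points. Define

$$S(x)=P(x)\nabla_x^2\ell(x,\hat\lambda(x))P(x),\qquad B(x)[d]=C''(x)\big(P(x)d,P(x)d\big)\in\mathbb R^m .$$

On $Z$, the matrix $S$ is the reduced Hessian of the Lagrangian. At a feasible point, $B(x)=0$ exactly when the second fundamental form of the feasible manifold vanishes there. For $p=1,2$, put

$$Z_p=\{z\in Z:\ B(z)\ne0\text{ and }S(z)\text{ has at least }p\text{ positive eigenvalues}\},$$

counting multiplicity.

The problem is *Morse–Bott at* $x_*\in Z$ if, near $x_*$, the set $Z$ is a submanifold whose tangent space at each $z$ is $\{d: A(z)^Td=0,\ S(z)d=0\}$.

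## 4 LIMIT SETS

After some technical lemmas, we give conditions that force convergence. We then construct runs that do not converge, and combine the two in the last subsection.

### 4.1 Technical Lemmas

Put $\Delta_k=q_k(s_k^n)-q_k(s_k)$ and $\bar g_k=P_k\nabla q_k(s_k^n)=g_k+O(\theta_k)$. Then

$$\Delta_k=-\bar g_k^Ts_k^t-\tfrac12(s_k^t)^TH_ks_k^t .\tag{2}$$

The first lemma collects what we need from El-Alem's theory.

**Lemma 4.1.** *Assume (P1)–(P3). Every run satisfies $\theta_k\to0$, $\liminf\|g_k\|=0$, and*

$$V_k\ge c\theta_k^2,\qquad \Delta_k\ge c\|\bar g_k\|\min\{\|\bar g_k\|,\delta_k\},\qquad D_k\le-\Delta_k+K\theta_k .$$

*Proof.* The limits are Theorems 4.11 and 4.14 of [7]. The first inequality combines Lemmas 4.1 and 4.9 of [7], and the second is Lemma 4.2 there. The third follows from $\|s_k^n\|\le K\theta_k$ and $\|r_k\|\le\theta_k$. □

In particular,

$$\|r_k\|\le(1-c)\theta_k,\qquad \theta_{k+1}\le(1-c)\theta_k+K\|s_k\|^2,\tag{3}$$

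and, by (1),

$$\rho_k\theta_k^2\le KD_k+\beta_0\theta_k^2\le K\theta_k\quad\text{whenever }\rho_k>\rho_{k-1}.\tag{4}$$

Write $\Phi_k=\Phi(x_k,\lambda_k;\rho_{k-1})$. These values converge even if the penalty parameter does not.

**Lemma 4.2.** *Assume (P1)–(P3). On every run, $Pred_k\to0$, $\rho_k\theta_k^2\to0$, and $\Phi_k$ and $f_k$ have a common limit $f_*$.*

*Proof.* We have

$$\Phi_k-\Phi_{k+1}\ge\eta_1Pred_k-(\rho_k-\rho_{k-1})\theta_k^2 .\tag{5}$$

By (4), $\theta_k\le K/\rho_k$ at an increase. Hence $(\rho_k-\rho_{k-1})\theta_k^2\le K(1/\rho_{k-1}-1/\rho_k)$, which is summable. Since $\Phi_k$ is bounded below, it converges and $\sum Pred_k<\infty$. Finally, $Pred_k\ge c\rho_k\theta_k^2$ and $|\Phi_k-f_k|\le K\theta_k+\rho_k\theta_k^2$. □

The next lemma records the effect of (A9).

**Lemma 4.3.** *Assume (P1)–(P3). On every run,*

$$\|s_k^t\|^2+\|\bar g_k\|\|s_k^t\|\le K\Delta_k,\qquad \|s_k\|\le K(\|g_k\|+\theta_k),$$
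$$(\|g_k\|+\|s_k\|)\|s_k\|\le K(\Delta_k+\theta_k).$$

*Proof.* Since $\Delta_k\ge0$, (2) and (A9) give $\|s_k^t\|\le K\|\bar g_k\|$. Also $\|s_k^t\|\le2\delta_k$. Lemma 4.1 now gives the first inequality. The others follow because $s_k-s_k^t$ and $g_k-\bar g_k$ are $O(\theta_k)$. □

We also need expansions about first-order points.

**Lemma 4.4.** *Assume (P1)–(P3), and let $Y\subset Z$ be compact. For $z\in Y$ and small $w$, put $x=z+w$ and $\xi=\|C(x)\|+\|w\|^2$. Then, uniformly in $z$,*

$$w=P(z)w+O(\xi),\qquad g(x)=S(z)w+O(\xi),$$
$$\ell(x,\hat\lambda(z))=f(z)+\tfrac12w^TS(z)w+O(\xi\|w\|).$$

*Proof.* The first relation follows from $A(z)^Tw=C(x)+O(\|w\|^2)$. For the others, note that $\nabla_x\ell(z,\hat\lambda(z))=0$ and $g(x)=P(x)\nabla_x\ell(x,\hat\lambda(z))$. Expand about $z$ and replace $w$ by $P(z)w$. □

### 4.2 Convergence to a Single Point

The following form of the Łojasiewicz argument needs decrease only near one point. The decreasing quantity may have either sign.

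**Lemma 4.5.** *Assume (P1)–(P3). Let $x_*$ be a limit point of a run, $U$ a ball centered at $x_*$, and $E_k\to0$ a real sequence. Suppose that one of the following holds.*

*(i) $E_k-E_{k+1}\ge c\|s_k\|$ for all large $k$ with $x_k\in U$.*

*(ii) $x_*\in Z$, and for all large $k$ with $x_k\in U$ there is $R_k\in[\theta_k,K]$ such that*

$$E_k-E_{k+1}\ge c(\Delta_k+R_k),\qquad |E_k|\le K(|f_k-f_*|+R_k).$$

*Then $\sum\|s_k\|<\infty$ and $x_k\to x_*$.*

*Proof.* (i) Let $U$ have radius $\varrho$. Choose a large $k_0$ with $\|x_{k_0}-x_*\|<\varrho/2$ and $|E_k|<c\varrho/4$ for $k\ge k_0$. By induction, $x_k\in U$ and $\sum_{j=k_0}^k\|s_j\|<\varrho/2$ for all $k\ge k_0$.

(ii) The feasible set is an analytic manifold, and $g$ is the gradient of $f$ on it. The Łojasiewicz inequality [8] gives $a\in(1,2]$ such that $|f(y)-f_*|\le K\|g(y)\|^a$ for feasible $y$ near $x_*$. After shrinking $U$, each $x_k\in U$ is within $K\theta_k$ of such a point.

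Put $\zeta_k=\|g_k\|+\sqrt{R_k}$, which is bounded. The preceding facts and Lemma 4.3 give

$$|E_k|\le K\zeta_k^a,\qquad E_{k+1}\le E_k-c\zeta_k\|s_k\|,\qquad \zeta_k\|s_k\|\le K\zeta_k^2\le K\zeta_k^a .$$

The function $\varphi(E)=\operatorname{sign}(E)|E|^{1-1/a}$ is increasing and locally absolutely continuous. Its derivative is at least a constant multiple of $1/\zeta_k$ on $[E_k-c\zeta_k\|s_k\|,E_k]$. Hence (i) applies to $\varphi(E_k)$. □

A first consequence describes the limit set roughly.

**Lemma 4.6.** *Assume (P1)–(P3). On every run $s_k\to0$, and the limit set is a compact connected subset of $Z$.*

*Proof.* Every limit point $x_*$ is feasible. Suppose that $g(x_*)\ne0$. For large $k$ with $x_k$ near $x_*$, Lemma 4.1 gives $\Delta_k\ge c\delta_k$, and therefore $Pred_k\ge c\|s_k\|-K\theta_k$. Thus $s_k\to0$ along these indices.

Take $E_k=\Phi_k-f_*+N\theta_k$ with $N$ large. By (3)–(5), along the same indices we eventually have

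$$E_k-E_{k+1}\ge c\|s_k\|-NK\|s_k\|^2\ge\tfrac c2\|s_k\| .$$

Lemma 4.5 gives $x_k\to x_*$, contrary to $\liminf\|g_k\|=0$.

Hence $g_k\to0$, and $s_k\to0$ by Lemma 4.3. A bounded sequence whose increments tend to zero has a connected limit set. □

We can now give four conditions under which the limit set is a single point.

**Theorem 4.7.** *Assume (P1)–(P3), and let $x_*$ be a limit point of a run. Then $\sum\|s_k\|<\infty$ and $x_k\to x_*$ in each of the following cases.*

*(a) $B(x_*)=0$.*

*(b) $\lambda_k-\hat\lambda(x_k)\to0$.*

*(c) $S(x_*)$ has no positive eigenvalue.*

*(d) $S(x_*)$ has exactly one positive eigenvalue, the problem is Morse–Bott at $x_*$, (A10) holds, and $\{\rho_k\}$ is bounded.*

*Proof.* By Lemma 4.6, $x_*\in Z$. Write $S_*,B_*,\lambda_*$ for the values of $S,B,\hat\lambda$ there, and put $L(x)=\ell(x,\lambda_*)-f_*$.

Consider indices $k\ge k_0$ with $x_k$ in a ball $U$ about $x_*$. We write $o(1)$ for a quantity that can be made uniformly small by shrinking $U$ and increasing $k_0$. We write $\varepsilon_k$ for any term of the form $o(1)(\Delta_k+\theta_k)$. Constants do not depend on $U$ or $k_0$.

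The quantities $s_k$, $\nabla L(x_k)$, and $P_k-P(x_*)$ are $o(1)$. Put $\pi_k=-g_k^Ts_k^t$. Taylor's theorem, (2), (3), and Lemma 4.3 give

$$\theta_k-\theta_{k+1}\ge c\theta_k-K\|B_*\|\Delta_k+\varepsilon_k,\tag{6}$$

$$L_k-L_{k+1}=\pi_k-\tfrac12(s_k^t)^TS_*s_k^t+\varepsilon_k,\qquad \pi_k\ge\Delta_k+\varepsilon_k .\tag{7}$$

Substituting $A_k^Ts_k=r_k-C_k$ in the definition of $D_k$ gives

$$\begin{aligned}D_k&=\nabla L_k^Ts_k+\tfrac12s_k^TH_ks_k+(\lambda_{k+1}-\lambda_*)^Tr_k-(\lambda_k-\lambda_*)^TC_k\\&=-\Delta_k+(\lambda_{k+1}-\lambda_*)^Tr_k-(\lambda_k-\lambda_*)^TC_k+o(1)\theta_k .\end{aligned}\tag{8}$$

Let $\tau_k=\|\lambda_k-\lambda_*\|+\|\lambda_{k+1}-\lambda_*\|$. Using (8) both in $Pred_k$ and in (4), we obtain from (5)

$$\Phi_k-\Phi_{k+1}\ge\eta_1\Delta_k+c\rho_k\theta_k^2-K\tau_k\theta_k+\varepsilon_k .\tag{9}$$

In each case we now verify Lemma 4.5(ii).

*(a)* Take $E_k=\Phi_k-f_*+N\theta_k$ and $R_k=\theta_k+\rho_k\theta_k^2$. Since $\tau_k$ is bounded and $B_*=0$, adding a large fixed multiple $N$ of (6) to (9) gives the required decrease.

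*(b)* Here $\tau_k=o(1)$. Use the same $E_k$ and $R_k$, with $N>0$ so small that the term $NK\|B_*\|\Delta_k$ from (6) is at most $\eta_1\Delta_k/2$.

*(c)* By (7), $L_k-L_{k+1}\ge\Delta_k+\varepsilon_k$. Take $R_k=\theta_k$ and $E_k=L_k+\nu\theta_k$ with a small fixed $\nu>0$, and use (6).

*(d)* Each increase of the penalty parameter exceeds $\beta_0$, so the parameter is eventually constant. From then on $\Phi_k$ decreases to $f_*$. We claim that at each index under consideration,

$$L_k-L_{k+1}\ge\tfrac13\Delta_k+\varepsilon_k\qquad\text{or}\qquad Pred_k\ge\tfrac14\Delta_k+\varepsilon_k .\tag{10}$$

If $r_k\neq0$, then $\|s_k^t\|\le2\delta_k\le K\theta_k$ by (A10), and (7) gives the first alternative. By Lemma 4.3, there is a fixed $c_0>0$ such that $\|s_k^t\|\le c_0\|\bar g_k\|$ implies $(s_k^t)^TS_*s_k^t\le\Delta_k$. This also gives the first alternative.

It remains to consider $r_k=0$ and $\|s_k^t\|>c_0\|\bar g_k\|$. Then $\|g_k\|^2\le K(\Delta_k+\theta_k)$.

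Let $z$ be a point of $Z$ nearest to $x_k$, and put $w=x_k-z$. By the Morse–Bott condition, $P(z)w$ is orthogonal to the kernel of $S(z)$, the rank of $S(z)$ is locally constant, and $f(z)=f_*$. Lemma 4.4 therefore gives $\|w\|\le K(\|g_k\|+\theta_k)$, and then

$$a_k:=w^TS_*w=2L_k+\varepsilon_k,\qquad b_k:=|w^TS_*s_k^t|=\pi_k+\varepsilon_k .$$

Suppose that $a_k>\frac34b_k$. The form $S_*$ is not positive definite on any plane, so the reverse Cauchy–Schwarz inequality $a_k\,(s_k^t)^TS_*s_k^t\le b_k^2$ holds. Thus $\frac12(s_k^t)^TS_*s_k^t\le\frac23b_k$, and (7) gives the first alternative.

Suppose instead that $a_k\le\frac34b_k$. By (2) and (A10), $\pi_k\le2\Delta_k+\varepsilon_k$, so $L_k\le\frac34\Delta_k+\varepsilon_k$. Since $r_k=0$, (8) gives

$$Pred_k=\Delta_k+(\Phi_k-f_*)-L_k+\varepsilon_k\ge\tfrac14\Delta_k+\varepsilon_k .$$

This proves (10).

We always have $L_k-L_{k+1}\ge-K\Delta_k+\varepsilon_k$ and $\Phi_k-\Phi_{k+1}\ge\eta_1Pred_k\ge0$. By (10) and (6), Lemma 4.5(ii) applies to

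$$E_k=L_k+N(\Phi_k-f_*)+\nu\theta_k,\qquad R_k=\theta_k,$$

with $N$ large and $\nu>0$ small. □

### 4.3 Runs That Do Not Converge

Call $s_k$ a *full SQP step* if it solves

$$m_k=\min\{f_k+\nabla f_k^Ts+\tfrac12s^TH_ks:\ C_k+A_k^Ts=0\}.$$

Suppose also that $\|s_k\|\le\sigma_1\delta_{\min}$, and split it by $s_k^t=P_ks_k$. Then both components solve their subproblems exactly, $\|s_k^n\|\le K\theta_k$, and (A10) holds. Moreover,

$$V_k=\theta_k^2,\qquad D_k=m_k-\ell_k .\tag{11}$$

The next lemma shows that any sufficiently downhill step is a full SQP step for a suitable $H_k$.

**Lemma 4.8.** *Assume (P1)–(P3). Suppose that $r_k=0$ and, for some $h,\kappa>0$,*

$$\|g_k\|\le\kappa h,\qquad \|s_k\|\le\kappa h,\qquad g_k^Ts_k\le-h^2/\kappa .$$

*Then $s_k$ is the full SQP step for a matrix $H_k$ whose eigenvalues have positive upper and lower bounds depending only on $\kappa$ and $n$. Moreover,*

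$$m_k=f_k+\hat\lambda(x_k)^TC_k+\tfrac12g_k^Ts_k+O(\theta_k^2).\tag{12}$$

*Proof.* Take the BFGS update of the identity

$$H_k=I-\frac{s_k^t(s_k^t)^T}{\|s_k^t\|^2}+\frac{g_kg_k^T}{|g_k^Ts_k|}.$$

It is positive definite. Its trace is at most $n+\kappa^3$, and its determinant is $|g_k^Ts_k|/\|s_k^t\|^2\ge\kappa^{-3}$. Since $H_ks_k^t=-g_k$ and $H_ks_k^n=s_k^n$, we have $P_k(\nabla f_k+H_ks_k)=0$. Equation (12) follows from $\nabla f_k^Ts_k=g_k^Ts_k+\hat\lambda(x_k)^TC_k$. □

This already yields an explicit counterexample.

**Example 4.9.** In the variables $(u,v,w,y)$, with $\Omega$ a large ball, consider

$$\text{minimize } y+\tfrac12(u^2+v^2)\quad\text{subject to } y-\tfrac12u^2=0 .$$

Start at a large index $k$, take $\lambda_k=0$, and set

$$u_k=\frac{(-1)^k}k,\quad v_k=\frac3k,\quad w_k=\sin(\log k),\quad y_k=\frac{u_k^2-b_k}2,\qquad b_k=(u_k-u_{k-1})^2 .$$

Then $C_k=-b_k/2$ and $r_k=C_{k+1}+b_{k+1}/2=0$. Also $\hat\lambda(x_k)=-1+O(k^{-2})$, the vectors $g_k$ and $s_k$ are $O(1/k)$, and $g_k^Ts_k=-4k^{-2}+O(k^{-3})$. Hence Lemma 4.8 applies with $h=1/k$.

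We have $f_k=\frac{11}2k^{-2}-\frac12b_k$. Up to terms $O(k^{-4})$,

$$b_k-b_{k+1}=8k^{-3},\qquad f_k-f_{k+1}=7k^{-3},\qquad \nabla f_k^Ts_k=f_{k+1}-f_k-\tfrac12b_{k+1}.$$

To the same accuracy, (11) and (12) give $D_k=\frac12\nabla f_k^Ts_k+\frac14b_k=-\frac32k^{-3}$. Thus $\rho_k=1$ throughout and $Ared_k/Pred_k\to14/3$, so every step is accepted. The limit set is the segment $\{(0,0,w,0):|w|\le1\}$. □

We now imitate this zigzag on an arbitrary problem. Let $Y\subset Z$ be compact. A *pattern with constant* $\kappa\ge1$ is a sequence $(z_k,w_k,h_k)$ with $z_k\in Y$, $f(z_k)=f_*$ constant, $A(z_k)^Tw_k=0$, and $h_k>0$, such that

$$\|w_k\|\le\kappa h_k,\qquad\|z_{k+1}-z_k\|\le\kappa h_k,\qquad\kappa^{-1}\le h_{k+1}/h_k\le\kappa,\tag{13}$$

$$w_k^TS(z_k)d_k\le-h_k^2/\kappa,\qquad\|B(z_k)[d_k]\|\ge h_k^2/\kappa .\tag{14}$$

Here $d_k=z_{k+1}+w_{k+1}-z_k-w_k$. The numbers

$$\mu_k=\tfrac12w_k^TS(z_k)w_{k+1}$$

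control the penalty parameter, as the following lemma shows.

**Lemma 4.10.** *Assume (P1)–(P3), and fix $Y$ and $\kappa$. There are $\bar h,K_0>0$ with the following property. Every pattern with $\sup h_k\le\bar h$ yields iterates, in a compact subset of $\Omega$, whose steps are full SQP steps of norm at most $\sigma_1\delta_{\min}$ and which satisfy*

$$\|x_k-z_k\|\le K_0h_k,\qquad K_0^{-1}I\preceq H_k\preceq K_0I,$$
$$Ared_k=Pred_k>0,\qquad\|\lambda_{k+1}\|\le K_0(1+\rho_kh_k^2).$$

*Rule (1) gives $\rho_0=1$ and, for $k\ge1$:*

*(i) $\rho_k\le2\rho_{k-1}+K_0h_k^{-2}$;*

*(ii) $\rho_k\le2\rho_{k-1}+\beta_0$ if $\mu_{k-1}-\mu_k\ge K_0h_k^3$;*

*(iii) $\rho_k=\rho_{k-1}$ if $\mu_{k-1}-\mu_k\ge K_0(h_k^3+\rho_{k-1}h_k^4)$.*

*The value $\rho_k$ depends on the pattern only up to index $k+1$.*

*Proof.* Put $y_k=z_k+w_k$, so that $C(y_k)=O(h_k^2)$. Choose a feasible $x_0=y_0+O(h_0^2)$. Let $x_{k+1}$ be the orthogonal projection of $y_{k+1}$ onto $\{x:C_k+A_k^T(x-x_k)=0\}$.

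If $\|x_k-y_k\|\le h_k$, then

$$C_k+A_k^T(y_{k+1}-x_k)=C(y_{k+1})+O(h_k^2)=O(h_k^2).$$

Hence $\|x_{k+1}-y_{k+1}\|=O(h_k^2)$, which is at most $h_{k+1}$ if $\bar h$ is small. By induction, $x_k=y_k+O(h_k^2)$, $\theta_k=O(h_k^2)$, and $s_k=d_k+O(h_k^2)$.

Since $A_k^Ts_k=-C_k$, we have $s_k=P(z_k)s_k+O(h_k^2)$. Therefore $C_{k+1}=\frac12B(z_k)[d_k]+O(h_k^3)$, and (13) and (14) give

$$ch_k^2\le\theta_k\le Kh_k^2\qquad(k\ge1).\tag{15}$$

Lemma 4.4 gives $g_k=S(z_k)w_k+O(h_k^2)$. By (14), Lemma 4.8 supplies $H_k$. Applied at $x=z_{k+1}$, Lemma 4.4 also gives $S(z_k)(z_{k+1}-z_k)=O(h_k^2)$. Thus (12) becomes

$$\begin{aligned}m_k&=f_*+\tfrac12w_k^TS(z_k)w_k+\tfrac12w_k^TS(z_k)(w_{k+1}-w_k)+O(h_k^3)\\&=f_*+\mu_k+O(h_k^3).\end{aligned}\tag{16}$$

Take $\lambda_0=0$. Then $D_0<0$, so $\rho_0=1$. By (11), $\rho_k$ does not depend on $\lambda_{k+1}$. We may therefore define $\lambda_{k+1}$ as the multiple of $C_{k+1}$ for which

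$$\ell_{k+1}=m_k-\rho_k\theta_{k+1}^2 .$$

This makes $Ared_k=Pred_k>0$. Since $m_k-f_{k+1}=O(h_k^2)$, (15) gives the bound on $\lambda_{k+1}$.

For $k\ge1$ we now have $D_k=m_k-m_{k-1}+\rho_{k-1}\theta_k^2$. So (1) leaves the parameter unchanged if $m_{k-1}-m_k\ge\frac12\rho_{k-1}\theta_k^2$. Otherwise it gives

$$\rho_k=2\rho_{k-1}-2(m_{k-1}-m_k)/\theta_k^2+\beta_0 .$$

Statements (i)–(iii) follow from (15) and (16). □

It remains to find a pattern that visits a given set and keeps $\rho_kh_k^2$ bounded.

**Theorem 4.11.** *Assume (P1)–(P3). Let $p\in\{1,2\}$, and let $X\subset Z_p$ be nonempty, compact, and connected. Then $X$ is the limit set of a run in which every step is a full SQP step, accepted at the first trial with $Ared_k=Pred_k$. If $p=2$, the run can be chosen with $\rho_k=1$ for all $k$.*

*Proof.* *Step 1: directions.* At $z\in X$, choose a tangent vector $v$ with $v^TSv=1$ and $B[v]\ne0$. This is possible because a nonzero quadratic map cannot vanish on an open set.

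If $p=1$, set $e=0$. If $p=2$, choose a tangent $e$ with $e^TSv=0$ and $e^TSe>1$. Enlarging $e$ if necessary, we have $B[e+v]\neq0$, because the polynomial $t\mapsto B[te+v]$ is nonzero at $t=0$. Put $\omega=e^TSe-1$. Thus $\omega=-1$ if $p=1$, and $\omega>0$ if $p=2$.

By projection and Gram–Schmidt normalization with respect to $S(x)$, extend $e$ and $v$ to smooth tangent fields on a small closed ball about $z$, preserving these properties and the value of $\omega$. Call $(e,v)$ and $(-e,-v)$ the *frames* of the ball. Choose finitely many such balls in $\Omega$ whose interiors cover $X$, and let $Y$ be the part of $Z$ in their union.

Suppose that $z\in Y$ lies in two of the balls, possibly equal. Put $a=e+v$ and $a'=e'+v'$ for their frames. Since $Sa$ and $Sa'$ are nonzero, there is a unit tangent vector $y$ with

$$\min\{y^TSy,\ \|B[y]\|,\ |y^TSa|,\ |y^TSa'|\}\ge\nu>0 .\tag{17}$$

Indeed, we only have to remove three proper algebraic subsets from a nonempty open cone. By compactness, one $\nu$ serves for all such points and balls.

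*Step 2: a path.* Any two points $z,z'$ of a compact connected subanalytic set are joined within it by a path of length at most $K\|z-z'\|^{1/r}$, where $K$ and $r$ depend only on the set [3, Theorem 6.10]. Apply this to the finitely many components of the intersection of $Z$ with a closed ball. It follows that nearby points of $Z$ are joined by short rectifiable paths in $Z$. Since $X$ is connected, any two of its points are joined by a rectifiable path in $Z$ that stays as close to $X$ as we please.

Take a sequence in $X$ each of whose tails is dense in $X$. Join consecutive terms by such paths, inside the interiors of the balls, with maximal distance from $X$ tending to zero. Cut each path into finitely many *pieces*, each contained in one ball. The function $f$ is constant along these paths, because $f(z')-f(z)=O(\|z'-z\|^2)$ for $z,z'\in Y$ by Lemma 4.4.

*Step 3: the pattern.* We use a small $\chi\in(0,\frac12]$ and a large $\Lambda$, and keep $h_k\le1$ and $\Lambda h_k\le\chi$. Two kinds of phases alternate, starting with the first.

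A *travel phase* follows one piece, using a frame of its ball. At the $i$th index of the phase, $i=0,1,\dots$, set

$$w_k=h_k\big(e(z_k)+(-1)^iv(z_k)\big),\qquad h_{k+1}=h_k\big(1-\operatorname{sign}(\omega)\Lambda h_k\big).$$

Obtain $z_{k+1}$ by advancing an arc length $\chi h_k$, stopping at the end of the piece. The phase ends at the first even $i\ge2$ at which the whole piece has been covered.

The phase is finite, since its recursion would otherwise give $\sum h_k=\infty$. If it starts with value $h$ on a piece of length $l$, then all but at most two of its steps advance by the full amount. Hence, throughout the phase,

$$h_k\le4h\exp(\Lambda l/\chi).\tag{18}$$

A *transfer phase* connects two pieces at their common endpoint. It keeps $z_k$ fixed, sets $h_{k+1}=\chi h_k$, and lets $w_k/h_k$ run through

$$a,\ y,\ y,\ \dots,\ y,\ a',$$

with $y$ as in (17). Choose the signs of $y$ and of the new frame so that $y^TSa\ge\nu$ and $y^TSa'\ge\nu$. We are free to repeat $y$ as often as we wish.

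In the following estimates, the implied constants do not depend on $\chi$ or $\Lambda$. A travel step satisfies

$$d_k=-2(-1)^ih_kv(z_k)+O(\chi h_k),\qquad \mu_k=\tfrac12\omega h_kh_{k+1}+O(h_k^3).$$

A transfer step satisfies

$$d_k=-w_k+O(\chi h_k),\qquad \tfrac12\nu\chi h_k^2\le\mu_k\le K\chi h_k^2 .$$

For $\chi$ small, these relations give (13) and (14) with a constant $\kappa$ independent of $\Lambda$. They also give the following bounds.

| Step $k-1$ | Step $k$ | Lower bound for $\mu_{k-1}-\mu_k$ |
|---|---|---|
| transfer | either kind | $h_k^2$ |
| travel | travel | $(\frac12\lvert\omega\rvert\Lambda-K)h_k^3$ |
| travel | transfer, with $p=2$ | $\frac14\omega h_k^2$ |

For the first row, use $\mu_{k-1}\ge\nu h_k^2/(2\chi)$ and $\mu_k\le Kh_k^2$. For the second, use $\omega(h_{k-1}-h_{k+1})\ge|\omega|\Lambda h_k^2$. In the third, the difference is $(\frac12\omega+O(\chi))h_k^2$.

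Fix $\chi$, and with it $\kappa$ and $K_0$. Then choose $\Lambda$ large, and finally reduce $\bar h$, so that $\bar h\le\min\{1,\chi/\Lambda\}$ and every bound in the table is at least $2K_0h_k^3$ when $h_k\le\bar h$. By (18), a small $h_0$ and sufficiently long transfer phases ensure that $h_k\le\bar h$ and $h_k\to0$.

*Step 4: the penalty parameter.* If $p=2$, the table covers every index $k\ge1$, and Lemma 4.10(iii) gives $\rho_k=1$ for all $k$.

Let $p=1$. We arrange inductively that each travel phase starts with $h$ so small that the current parameter, multiplied by the right side of (18), is at most $1$. By (iii), the parameter then does not change during that phase.

At the first step of the following transfer, (i) gives $\rho_kh_k^2\le2+K_0$. At its later steps, (ii) and $\chi\le\frac12$ give

$$\rho_kh_k^2\le\tfrac12\rho_{k-1}h_{k-1}^2+\beta_0h_k^2 .$$

Thus $\rho_kh_k^2$ has a bound independent of the phase, and it tends to zero as the transfer is prolonged.

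Once $K_0(h_k+\rho_{k-1}h_k^2)\le1$, the first row of the table and (iii) freeze the parameter. It stays frozen up to and including the first step of the next travel phase. Prolonging the transfer further makes $h$ as small as that phase requires. This completes the induction.

In both cases $\rho_kh_k^2$ is bounded, so the multipliers are bounded and Lemma 4.10 produces a run. Since $h_k\to0$, its limit set is that of $\{z_k\}$, which is $X$. □

### 4.4 Main Result

The conditions of the last two subsections are complementary.

**Theorem 4.12.** *Assume (P1)–(P3). A compact set $X\subset\Omega$ with more than one point is the limit set of a run if and only if $X$ is connected and $X\subset Z_1$.*

*Proof.* Necessity follows from Lemma 4.6 and Theorem 4.7(a),(c). Sufficiency is Theorem 4.11 with $p=1$. □

With a bounded penalty parameter, a second direction of positive curvature is needed.

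**Theorem 4.13.** *Assume (P1)–(P3). Let $X\subset Z$ be compact, with more than one point, and let the problem be Morse–Bott at each point of $X$. Then $X$ is the limit set of a run that satisfies (A10) and has a bounded penalty parameter if and only if $X$ is connected and $X\subset Z_2$.*

*Proof.* Necessity follows from Theorem 4.12 and Theorem 4.7(d). Sufficiency is Theorem 4.11 with $p=2$. □

These results determine the smallest dimensions in which convergence can fail. No Morse–Bott assumption is needed here.

**Corollary 4.14.** *Assume (P1)–(P3).*

*(i) If $n-m=1$, every run converges.*

*(ii) If $n-m=2$, every run that satisfies (A10) and has a bounded penalty parameter converges. The boundedness assumption cannot be removed.*

*(iii) If $n-m=3$, a run can satisfy (A10), have a constant penalty parameter, and fail to converge.*

*Proof.* (i) A point of $Z_1$ is a nondegenerate critical point on the feasible curve, so it is isolated in $Z$. Apply Theorem 4.12.

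(ii) A limit point $x_*$ of a nonconvergent run lies in $Z_1$ and is not isolated in $Z$. Choose analytic coordinates $(u,v)$ on the feasible surface in which $f_{uu}(x_*)>0$. The equation $f_u=0$ defines an analytic curve that contains $Z$ locally. On this curve $f_v$ has a nonisolated zero, so it vanishes identically. Hence $Z$ coincides locally with the curve, and $S$ has rank one along it. The problem is therefore Morse–Bott at $x_*$, and Theorem 4.7(d) gives a contradiction.

For the last assertion, delete the variable $v$ from the problem of Example 4.9. Then $Z_1$ is the part of the $w$-axis in $\Omega$, and Theorem 4.11 applies.

(iii) This is Example 4.9. □

## 5 CONCLUDING REMARKS

For bounded runs on analytic problems under (A9), El-Alem's conclusions improve to the statement that the limit set is either one first-order point or a compact connected subset of $Z_1$. No further restriction on nonconvergent runs' limit sets is possible for any such problem, since every nonempty compact connected subset of $Z_1$ occurs.

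As an illustration, minimize $x_3^2$ on the unit sphere of $\mathbb R^3$. Every nontrivial closed arc of the equator shorter than a semicircle is the limit set of a run of full SQP steps. On every such run the penalty parameter tends to infinity.

The constructions use the freedom that the class allows in $H_k$ and $\lambda_k$. They make no claim about a particular quasi-Newton formula. By Theorem 4.7(b), asymptotically exact multipliers restore convergence, with no rate required. This covers least-squares multipliers and those of the SQP subproblem.

We have not determined which limit sets are possible with a bounded penalty parameter when they contain a point of $Z_1\setminus Z_2$ at which the Morse–Bott condition fails.

## REFERENCES

1. P.-A. ABSIL, R. MAHONY, and B. ANDREWS. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.
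2. H. ATTOUCH, J. BOLTE, and B. F. SVAITER. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Math. Prog.*, 137:91–129, 2013.
3. E. BIERSTONE and P. D. MILMAN. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.
4. J. BOLTE and E. PAUWELS. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41:442–465, 2016.
5. Y.-H. DAI. A perfect example for the BFGS method. *Math. Prog.*, 138:501–530, 2013.
6. J. E. DENNIS Jr., M. M. EL-ALEM, and M. C. MACIEL. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. *SIAM J. Optim.*, 7:177–207, 1997.
7. M. M. EL-ALEM. On the characterization of Dennis, El-Alem, and Maciel's class of trust-region algorithms. Technical Report CRPC-TR96656, Rice University, Houston, TX, revised October 1997.
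8. S. ŁOJASIEWICZ. *Ensembles semi-analytiques*. Lecture notes, IHÉS, 1965.
9. W. F. MASCARENHAS. The divergence of the BFGS and Gauss Newton methods. *Math. Prog.*, 147:253–276, 2014.
10. E. O. OMOJOKUN. *Trust region strategies for optimization with nonlinear equality and inequality constraints*. PhD thesis, University of Colorado, Boulder, CO, 1989.
11. J. WANG and C. G. PETRA. Local convergence of a sequential quadratic programming method for a class of nonsmooth nonconvex objectives. arXiv:2310.19286, 2023.
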